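\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\LC}{\mathrm{LC}}

\begin{document}
\title{Sharp degree dependence in the a posteriori error analysis of HDG methods for Neumann boundary control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the hybridizable discontinuous Galerkin discretization, due to Leng and Chen, of a Neumann boundary control problem with box constraints. The meshes are conforming, simplicial and shape regular, in any dimension $d\geq2$, and the regularization parameter is fixed. For a uniform degree $k\geq1$ and a stabilization $0\leq\tau\leq\gamma k/h$, we prove that one of their three indicators, the mismatch between the discrete flux and the discrete gradient, already controls the total error in the control, the fluxes and the broken $H^1$ norms. This indicator is elementwise efficient with constant one. It is reliable, up to oscillations, with a constant of order $\log(k+1)+\gamma$, and this order is sharp. For $\tau=1/h$, their full estimator is elementwise efficient uniformly in $k$, up to oscillations, and its reliability constant has the exact order $\log(k+1)$ once a necessary boundary oscillation is added. Finally, for bounded $\gamma$, two explicit jump indicators remove the logarithm, for any distribution of degrees $k_K\geq1$. No postprocessing and no local solves are needed.
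\end{abstract}

\section{Introduction}
\label{intro}
Solutions of optimal control problems for partial differential equations are typically smooth in most of the domain and singular near corners and near the boundary of the active set. High order methods on adapted meshes suit this situation. To steer them one needs an error estimator that is cheap and whose quality does not deteriorate when the polynomial degree is raised.

A posteriori error analysis for optimal control goes back to Liu and Yan \cite{ly1} and to Becker, Kapp and Rannacher \cite{bkr}. For Neumann boundary control, residual-type estimators were obtained in \cite{ly2,hiis} for conforming elements and in \cite{by} for interior penalty methods. Kohls, R\"osch and Siebert \cite{krs} reduced the task to estimators for the linear state and adjoint equations. The influence of the regularization parameter on such bounds was studied by Gaspoz, Kreuzer, Veeser and Wollner \cite{gkvw}.

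For hybridizable discontinuous Galerkin (HDG) methods \cite{cgl}, estimators based on postprocessing were derived by Cockburn and Zhang \cite{cz1,cz2} and by Ainsworth and Fu \cite{af}. The latter are guaranteed upper bounds, with efficiency constants that depend on the degree $k$. The work closest to ours is that of Leng and Chen \cite{lc}. They treated the Neumann control problem with the stabilization $\tau=h_K^{-1}$ and proposed an estimator without postprocessing, made of
\[
\|\bp_h+\nabla y_h\|_{0,K},\qquad h_K\|f-\nabla\cdot\bp_h-y_h\|_{0,K},\qquad h_K^{-1/2}\|y_h-\widehat y_h\|_{0,\partial K}
\]
and the corresponding adjoint terms. Their constants depend on $k$ in an unspecified way, and their lower bound for the third indicator is global.

The usual analysis of residual-type estimators loses a power of $k$ between the upper and the lower bound; see Melenk and Wohlmuth \cite{mw} for conforming and Chaumont-Frelet \cite{cf} for nonconforming methods. For the closely related hybrid high-order method, Dong and Ern \cite{de} prove an upper bound that is suboptimal by $k^{1/2}$ and a lower bound that is suboptimal by $k^{3/2}$. The estimators of Braess, Pillwein and Sch\"oberl \cite{bps} and of Ern and Vohral\'{\i}k \cite{ev1,ev2} are robust in $k$, but they require finite element solves on patches.

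In this paper, we keep the scheme of \cite{lc} and its error measure $E$, which contains the errors in the control, in the fluxes and in the broken $H^1$ norms. We work on conforming, shape regular simplicial meshes in dimension $d\geq2$, with degrees $k_K\geq1$ and $0\leq\tau\leq\gamma k_K/h_K$. Let $\alpha$ be the regularization parameter, let $\eta$ collect only the first of the three indicators above and its adjoint counterpart, and let $\osc$ denote the oscillations. Our results are the following.
\begin{itemize}
\item For a uniform degree $k$,
\[
\eta\leq E\leq C(1+\alpha^{-1})\big\{(\log(k+1)+\gamma)\,\eta+\osc\big\},
\]
and the order $\log(k+1)+\gamma$ is attained for every $k$ and $\gamma$ (Theorems \ref{thm:rel}, \ref{thm:eff} and \ref{thm:sharp}).
\item For a uniform degree and $\tau=h_K^{-1}$, every indicator of \cite{lc} is bounded by the error and the data oscillation on the same element, uniformly in $k$. For fixed $\alpha$, the reliability constant of that estimator has the exact order $\log(k+1)$. The upper bound needs a boundary oscillation term that is absent from \cite{lc} (Example \ref{ex1}).
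\item For arbitrary degrees $k_K$, an explicit functional $\nu$ of the jumps of the discrete state and adjoint state gives
\[
C^{-1}(\eta+\nu)\leq E\leq C(1+\alpha^{-1})\big\{(1+\gamma)(\eta+\nu)+\osc\big\}.
\]
The lower bound is local and contains no oscillation.
\end{itemize}
The parameter $\gamma$ stays bounded for $\tau=1$, $\tau=h_K^{-1}$ and $\tau=k_K/h_K$, but not for $\tau=k_K^2/h_K$. We do not claim that the dependence on $\alpha$ is sharp, and our lower bounds concern the total error $E$, not the flux error alone.

Section \ref{sec2} states the control problem and Section \ref{sec3} its discretization. The upper bounds are proved in Section \ref{sec4} and the lower bounds in Section \ref{sec5}. Section \ref{sec6} gives analytic examples which show sharpness, and Section \ref{sec7} concludes the paper.

We write $A\lesssim B$ if $A\leq CB$, where $C$ depends only on $d$, $\Omega$ and the shape regularity of the mesh. In particular, $C$ is independent of the mesh size, the degrees, $\tau$, $\alpha$ and the data. We write $A\approx B$ if $A\lesssim B\lesssim A$.

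\section{The Neumann boundary control problem}
\label{sec2}
Let $\Omega\subset\mathbb{R}^d$, $d\geq2$, be a bounded Lipschitz polytope with outer unit normal $\bn$. The norm of $H^m(D)$ is $\|\cdot\|_{m,D}$, and the $L^2$ inner products on volumes and on surfaces are $(\cdot,\cdot)_D$ and $\langle\cdot,\cdot\rangle_D$. For $\phi\in L^2(\Omega)$ and $\psi\in L^2(\partial\Omega)$, the \emph{weak solution with data $(\phi,\psi)$} is the function $v\in H^1(\Omega)$ with
\begin{equation}\label{weak}
(\nabla v,\nabla w)_\Omega+(v,w)_\Omega=(\phi,w)_\Omega+\langle\psi,w\rangle_{\partial\Omega}\qquad\forall w\in H^1(\Omega).
\end{equation}

Given $\alpha>0$, constants $u_a<u_b$, functions $f,y_d\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$, we minimize
\[
\frac12\|y-y_d\|_{0,\Omega}^2+\frac\alpha2\|u\|_{0,\partial\Omega}^2
\quad\text{over}\quad u\in U_{ad}=\{v\in L^2(\partial\Omega):u_a\leq v\leq u_b\text{ a.e.}\},
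\]
where $y$ is the weak solution with data $(f,u+g)$. There is a unique minimizer \cite{lions}. It is characterized by
\begin{equation}\label{vi}
\langle\alpha u+z,v-u\rangle_{\partial\Omega}\geq0\qquad\forall v\in U_{ad},
\end{equation}
where the adjoint state $z$ is the weak solution with data $(y-y_d,0)$. The fluxes are $\bp=-\nabla y$ and $\bq=-\nabla z$.

\section{The HDG discretization}
\label{sec3}
Let $\Th$ be a conforming, shape regular simplicial mesh of $\Omega$. Its interior and boundary faces form the sets $\mathcal{E}_h^o$ and $\mathcal{E}_h^\partial$, and $h_K$, $h_F$ are the diameters of an element and of a face. The subscripts $\Th$ and $\partial\Th$ indicate sums of inner products over the elements and over their boundaries. Derivatives of discrete functions are taken elementwise, and $\|v\|_{1,h}^2=\sum_K\|v\|_{1,K}^2$.

Each element has a degree $k_K\geq1$, and $k_F=\max\{k_K:F\subset\partial K\}$. The degree is \emph{uniform} if $k_K=k$ for all $K$. Let $\PP^j$ be the space of polynomials of degree at most $j$, with $\PP^{-1}=\{0\}$, and put
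\[
\mathbf{V}_h=\prod_K(\PP^{k_K}(K))^d,\qquad W_h=\prod_K\PP^{k_K}(K),\qquad M_h=\prod_F\PP^{k_F}(F).
\]
The $L^2$-projections onto $\PP^j(K)$, $\PP^j(F)$, $W_h$ and $M_h$ are $\Pi_j^o$, $\Pi_j^\partial$, $\Pi^o$ and $\Pi^\partial$. The stabilization $\tau\geq0$ is constant on each face of each element, and we set
\[
\tau_K=\max_{\partial K}\tau,\qquad\gamma=\max_{K\in\Th}\frac{h_K\tau_K}{k_K}.
\]

The \emph{HDG solution with data $(\phi,\psi)$} is the triple $(\bs_h,v_h,\widehat v_h)\in\mathbf{V}_h\times W_h\times M_h$ with
\begin{subequations}\label{hdg}
\begin{align}
(\bs_h,\br)_{\Th}-(v_h,\nabla\cdot\br)_{\Th}+\langle\widehat v_h,\br\cdot\bn\rangle_{\partial\Th}&=0,\label{hdg1}\\
-(\bs_h,\nabla w)_{\Th}+(v_h,w)_{\Th}+\langle\widehat\bs_h\cdot\bn,w\rangle_{\partial\Th}&=(\phi,w)_{\Th},\label{hdg2}\\
-\langle\widehat\bs_h\cdot\bn,\widehat w\rangle_{\partial\Th}&=\langle\psi,\widehat w\rangle_{\partial\Omega}\label{hdg3}
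\end{align}
\end{subequations}
for all $(\br,w,\widehat w)\in\mathbf{V}_h\times W_h\times M_h$, where $\widehat\bs_h\cdot\bn=\bs_h\cdot\bn+\tau(v_h-\widehat v_h)$. As in \cite{lc}, the control is discretized variationally \cite{hinze}. We seek $u_h\in U_{ad}$, the HDG solution $(\bp_h,y_h,\widehat y_h)$ with data $(f,u_h+g)$ and the HDG solution $(\bq_h,z_h,\widehat z_h)$ with data $(y_h-y_d,0)$ such that
\begin{equation}\label{vih}
\langle\alpha u_h+\widehat z_h,v-u_h\rangle_{\partial\Omega}\geq0\qquad\forall v\in U_{ad}.
\end{equation}

For $\mu\in L^2(\partial K)$ and a face $F$ of $K$ with outer normal $\bn_F$, define the liftings $\ell_{K,F}\mu\in\PP^{k_K}(K)$ and $\bL_K\mu$ by
\[
(\ell_{K,F}\mu,w)_K=\langle\mu,w\rangle_F\quad\forall w\in\PP^{k_K}(K),\qquad
\bL_K\mu=\sum_{F\subset\partial K}(\ell_{K,F}\mu)\,\bn_F.
\]
Put $\mu_K=v_h|_K-\widehat v_h$ on $\partial K$. After integration by parts, \eqref{hdg1} and \eqref{hdg2} are equivalent to
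\begin{equation}\label{local}
\bs_h+\nabla v_h=\bL_K\mu_K,\qquad
\Pi^o\phi-\nabla\cdot\bs_h-v_h=\sum_{F\subset\partial K}\tau|_F\,\ell_{K,F}\mu_K\qquad\text{in each }K.
\end{equation}

\begin{theorem}
For all $k_K\geq1$ and $\tau\geq0$, problem \eqref{hdg} and the discrete optimality system are uniquely solvable.
\end{theorem}
\begin{proof}
Let $\mathbf{G}(w,\widehat w)=\nabla w-\bL_K(w-\widehat w)$ in $K$. Eliminating $\bs_h=-\mathbf{G}(v_h,\widehat v_h)$ turns \eqref{hdg} into
\[
(\mathbf{G}(v_h,\widehat v_h),\mathbf{G}(w,\widehat w))_{\Th}+(v_h,w)_{\Th}+\langle\tau(v_h-\widehat v_h),w-\widehat w\rangle_{\partial\Th}
=(\phi,w)_{\Th}+\langle\psi,\widehat w\rangle_{\partial\Omega}.
\]
The form on the left is symmetric and nonnegative. If its quadratic form vanishes at $(w,\widehat w)$, then $w=0$ and $\bL_K\widehat w=0$ for all $K$. Lemma \ref{lem:lift} below gives $\Pi^\partial_{k_K}\widehat w=0$ on every face of $K$, and so $\widehat w=0$. Hence the form is positive definite. By its symmetry, $\alpha u_h+\widehat z_h$ is the gradient at $u_h$ of the functional $\frac12\|y_h-y_d\|_{0,\Omega}^2+\frac\alpha2\|u_h\|_{0,\partial\Omega}^2$. This functional is continuous and uniformly convex, and \eqref{vih} characterizes its unique minimizer in $U_{ad}$.
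\end{proof}

\section{The residual-type a posteriori error estimators}
\label{sec4}
\subsection{Auxiliary results}
We start from two known facts. The Bernstein inequality \eqref{bern} and the volume estimate in \eqref{approx} follow from the spectral decomposition of the Legendre operator on a simplex, see Braess and Schwab \cite{bs}. The boundary estimate is due to Chernov \cite{chernov}; see also \cite{mwu}.

\begin{lemma}
Let $K\in\Th$ have vertices $x_0,\dots,x_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$, and let $k\geq1$. For $w\in\PP^k(K)$ and $v\in H^1(K)$,
\begin{gather}
\sum_{i<j}\int_K\lambda_i\lambda_j\,|(x_i-x_j)\cdot\nabla w|^2\leq k(k+d)\|w\|_{0,K}^2,\label{bern}\\
\frac{k}{h_K}\|v-\Pi_k^ov\|_{0,K}+\Big(\frac{k}{h_K}\Big)^{1/2}\|v-\Pi_k^ov\|_{0,\partial K}\lesssim\|\nabla v\|_{0,K}.\label{approx}
\end{gather}
\end{lemma}

Let $\PP^j_\perp(F)$ be the orthogonal complement of $\PP^{j-1}(F)$ in $\PP^j(F)$. For $\mu\in L^2(F)$ we write $\mu_j$ for its component in $\PP^j_\perp(F)$. The identity \eqref{spec} below comes from the computation of Warburton and Hesthaven \cite{wh}. This lifting norm also underlies the polylogarithmic condition number bounds of Sch\"oberl and Lehrenfeld \cite{sl}. For a fixed degree, lower bounds for liftings such as \eqref{split} are familiar \cite{jns}. What we need is a constant independent of the degree.

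\begin{lemma}\label{lem:lift}
Let $k=k_K\geq1$ and $\mu\in L^2(\partial K)$, and let $H_F$ be the height of $K$ over its face $F$. Then
\begin{gather}
\|\ell_{K,F}\mu\|_{0,K}^2=\frac1{H_F}\sum_{j=0}^k(k-j+1)(k+j+d)\|\mu_j\|_{0,F}^2,\label{spec}\\
\frac{k}{h_K}\|\Pi_k^\partial\mu\|_{0,\partial K}^2\leq\sum_{F\subset\partial K}\|\ell_{K,F}\mu\|_{0,K}^2\lesssim\|\bL_K\mu\|_{0,K}^2.\label{split}
\end{gather}
\end{lemma}
\begin{proof}
Let $x_*$ be the vertex opposite to $F$. Write $x=x_*+t(x'-x_*)$ with $x'\in F$ and $0<t<1$, so that $dx=H_Ft^{d-1}dt\,dx'$. For $\varphi\in\PP^j_\perp(F)$ and $m\geq j$ put
\[
\Psi_m\varphi=t^jP_{m-j}^{(0,2j+d-1)}(2t-1)\,\varphi(x'),
\]
where the Jacobi polynomial has the value $1$ at $1$. This is a polynomial of degree $m$ with trace $\varphi$ on $F$. These polynomials span $\PP^k(K)$ for $j\leq m\leq k$, and
$(\Psi_m\varphi,\Psi_{m'}\varphi')_K=\delta_{mm'}H_F(2m+d)^{-1}\langle\varphi,\varphi'\rangle_F$. Therefore
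\begin{equation}\label{ellformula}
\ell_{K,F}\mu=\frac1{H_F}\sum_{j=0}^k\sum_{m=j}^k(2m+d)\Psi_m\mu_j.
\end{equation}
Since $\sum_{m=j}^k(2m+d)=(k-j+1)(k+j+d)$, we get \eqref{spec} and the first inequality in \eqref{split}.

For the second inequality, we split an arbitrary $w\in\PP^k(K)$ into parts that vanish on the faces. Put
\[
w_i=w+k^{-1}(x_i-x)\cdot\nabla w,\qquad i=0,\dots,d.
\]
The terms of degree $k$ cancel by Euler's identity, so $w_i\in\PP^{k-1}(K)$. Since $\sum_i\lambda_ix_i=x$, we have $\sum_i\lambda_iw_i=w$. Since $x_i-x=\sum_j\lambda_j(x_i-x_j)$, inequality \eqref{bern} gives
\[
\|\lambda_iw_i\|_{0,K}\leq\|w\|_{0,K}+k^{-1}\sum_j\|\lambda_i\lambda_j(x_i-x_j)\cdot\nabla w\|_{0,K}\lesssim\|w\|_{0,K}.
\]
Now let $F_i$ be the face $\{\lambda_i=0\}$, with height $H_i$ and normal $\bn_i=-H_i\nabla\lambda_i$. Let $r_i=\ell_{K,F_i}\mu$, apply the splitting to $w=\sum_ir_i/H_i$, and set
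\[
s_i=r_i/H_i-\lambda_iw_i,\qquad\br=\sum_is_i\,(x_0-x_i)\in(\PP^k(K))^d.
\]
Because $\sum_is_i=0$, we have $\br\cdot\bn_i=H_is_i$, which equals $r_i$ on $F_i$. Moreover $\|\br\|_{0,K}^2\lesssim\sum_i\|r_i\|_{0,K}^2$. Hence
\[
\sum_i\|r_i\|_{0,K}^2=\langle\mu,\br\cdot\bn\rangle_{\partial K}=(\bL_K\mu,\br)_K\lesssim\|\bL_K\mu\|_{0,K}\Big(\sum_i\|r_i\|_{0,K}^2\Big)^{1/2}.\qedhere
\]
\end{proof}

Next we introduce the functionals that measure jumps. On $(0,1)$ let
\begin{gather*}
\mathcal{A}(\varphi,\widetilde\varphi)=\int_0^1\!\!\int_0^1\frac{(\varphi(s)-\varphi(s'))(\widetilde\varphi(s)-\widetilde\varphi(s'))}{(s-s')^2}\,ds\,ds',\\
N_1(\varphi)^2=\mathcal{A}(\varphi,\varphi),\qquad N_2(\varphi)^2=\int_0^1\frac{(\varphi(s)-\varphi(0))^2}{s}\,ds.
\end{gather*}
Let $B=\{\beta\in\mathbb{R}^{d-2}:\beta_l>0,\ \rho>0\}$, where $\rho=1-\sum_l\beta_l$. For $d=2$, $B$ is a point of unit mass and $\rho=1$. If a face $F$ has the vertices $a,b,c_1,\dots,c_{d-2}$ and $J$ is a function on $F$, we put
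\[
J^{ab}(\beta,s)=J\Big(\sum_l\beta_lc_l+\rho(1-s)a+\rho sb\Big),\qquad\beta\in B,\ 0<s<1.
\]
Thus $s$ runs along the segments parallel to the edge $[a,b]$, and the surface element is $(d-1)!\,|F|\,\rho\,ds\,d\beta$. Summing over the edges of $F$, we define
\[
|J|_F^2=h_F^{d-2}\sum_{[a,b]\subset F}\int_BN_1(J^{ab}(\beta,\cdot))^2\,d\beta.
\]
For $v\in W_h$ and $F\in\mathcal{E}_h^o$, the \emph{face indicator} is $\nu_F(v)=|J|_F$, where $J$ is the jump of $v$ across $F$.

A \emph{ridge} is a subsimplex of the mesh of dimension $d-2$, that is, a vertex if $d=2$ and an edge if $d=3$. The elements that contain a ridge $S$ can be numbered as $K_i=\mathrm{conv}(S,b_{i-1},b_i)$, $1\leq i\leq m$. Here $m\lesssim1$, and all $h_{K_i}$ are comparable to their maximum $h_S$. We call $S$ interior if $S\not\subset\partial\Omega$. In this case $b_0=b_m$, and we put $K_{m+1}=K_1$. On each interior face $F_i=\mathrm{conv}(S,b_i)$ let $J_i=v|_{K_{i+1}}-v|_{K_i}$. For an interior ridge with vertices $a,c_1,\dots,c_{d-2}$, the \emph{ridge indicator} is given by
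\[
\nu_S(v)^2=h_S^{d-2}\int_BN_2\Big(\sum_{i=1}^mJ_i^{ab_i}(\beta,\cdot)\Big)^2d\beta.
\]
Finally, $\nu(v)^2$ is the sum of $\nu_F(v)^2$ and $\nu_S(v)^2$ over all interior faces and ridges. All integrands are polynomials, so Gauss quadrature evaluates $\nu(v)$ exactly.

A second form of $\nu_S$ will be useful. Let
\[
T=\{\lambda\in\mathbb{R}^{d-1}:\lambda_l>0,\ r>0\},\quad r=1-\sum_l\lambda_l,\qquad\widehat K=\{(\lambda,t):\lambda\in T,\ 0<t<r\}.
\]
We identify $K_i$ with $\widehat K$ by letting $\lambda$, $r-t$ and $t$ be the barycentric coordinates that belong to the vertices of $S$, to $b_{i-1}$ and to $b_i$. Then $F_{i-1}=\{t=0\}$ and $F_i=\{t=r\}$, and each $J_i$ is a function of $\lambda\in T$. The sum $\Sigma=\sum_{i=1}^mJ_i$ telescopes to zero on $S$. Since $r=\rho s$ and $d\lambda=\rho\,ds\,d\beta$,
\begin{equation}\label{nuS}
\nu_S(v)^2=h_S^{d-2}\int_T\frac{\Sigma^2}{r}\,d\lambda.
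\end{equation}
In particular, $\nu_S$ does not depend on the choice of $a$. The integral \eqref{nuS} is modelled on the classical compatibility condition for traces at a corner \cite{grisvard}. Localized Slobodeckij seminorms were used as error indicators for boundary elements by Faermann \cite{faermann}.

\begin{lemma}\label{lem:ext}
Let $J$ be a polynomial, of any degree, on a face $F$ of $K$. There is $U\in H^1(K)$ with $U|_F=J$ and
\[
\|\nabla U\|_{0,K}\lesssim|J|_F,\qquad h_K^{-1}\|U\|_{0,K}\lesssim|J|_F+h_F^{-1/2}\|J\|_{0,F}.
\]
\end{lemma}
\begin{proof}
By affine scaling we may take $K$ fixed and identify $F$ with the convex hull of the unit vectors $e_1,\dots,e_d$ of $\mathbb{R}^d$. For $t\in V=\{t\in\mathbb{R}^d:\sum_it_i=0\}$ let $\omega(t)$ be the $L^2$ norm of $J(\cdot+t)-J$ on $F\cap(F-t)$. The Slobodeckij seminorm is given by $|J|_{1/2,F}^2=\int_V\omega(t)^2|t|^{-d}dt$.

Every $t\in V$ is a nonnegative combination of the vectors $e_i-e_j$ with $i\in I$ and $j\notin I$, where $I=\{i:t_i>0\}$. By Carath\'eodory's theorem, $V$ is covered, up to a null set, by finitely many cones $\{\sum_{l=1}^{d-1}\theta_l\mathbf{e}_l:\theta_l\geq0\}$, each spanned by linearly independent vectors of this form with a common set $I$. For $t$ in such a cone, every coordinate is monotone along the polygon $x,\ x+\theta_1\mathbf{e}_1,\ \dots,\ x+t$. So the polygon lies in $F$ if its ends do. It follows that $\omega(t)\leq\sum_l\omega(\theta_l\mathbf{e}_l)$, and also $|t|\approx\sum_l\theta_l$. Integrating out the other $d-2$ variables in each term, we find
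\[
|J|_{1/2,F}^2\lesssim\sum_{i\neq j}\int_0^\infty\omega(\theta(e_i-e_j))^2\,\frac{d\theta}{\theta^2}\approx|J|_F^2.
\]
The last step is the substitution $\theta=\rho(s'-s)$.

If $\bar J$ is the mean of $J$, then $\|J-\bar J\|_{0,F}\lesssim|J|_{1/2,F}$. We apply a bounded extension operator $H^{1/2}(F)\to H^1(K)$ to $J-\bar J$, see \cite{grisvard}, and add the constant $\bar J$.
\end{proof}

The next lemma corrects the jumps by going once around each ridge. Sweeps of this kind are used for polynomial extensions in \cite{bps,cev}.

\begin{lemma}\label{lem:glue}
For $v\in W_h$ with jumps $[v]$, there is a piecewise $H^1$ function $\xi$ such that $v-\xi\in H^1(\Omega)$ and
\[
\sum_{K\in\Th}\big(\|\nabla\xi\|_{0,K}^2+h_K^{-2}\|\xi\|_{0,K}^2\big)\lesssim\nu(v)^2+\sum_{F\in\mathcal{E}_h^o}h_F^{-1}\|[v]\|_{0,F}^2.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: one ridge.} Fix a ridge $S$. For each interior face $F_l\supset S$, extend $J_l$ from $\{t=0\}$ to $\widehat K$ by Lemma \ref{lem:ext}, and compose the extension with $(\lambda,t)\mapsto(\lambda,\min\{t,r-t\})$. This reflection gives $U_l\in H^1(\widehat K)$ with trace $J_l$ on both $\{t=0\}$ and $\{t=r\}$, and
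\[
h_S^{d-2}\|U_l\|_{1,\widehat K}^2\lesssim\nu_{F_l}(v)^2+h_{F_l}^{-1}\|J_l\|_{0,F_l}^2.
\]
Put $\xi_S=\sum_{l<i}U_l$ on $K_i$. Its jump across $F_i$ is $J_i$ for $1\leq i<m$, which is all we need if $S\subset\partial\Omega$.

If $S$ is interior, the jump across $F_m$ is $J_m-\Sigma$. In that case we add $(1-t/r)U$ to $\xi_S$ on $K_1$, where $U=\sum_{l=1}^mU_l$. The added function has trace $\Sigma$ on $F_m$ and trace $0$ on $F_1$. We have $|\nabla(t/r)|\lesssim1/r$ and $U(\lambda,t)^2\leq2\Sigma(\lambda)^2+2r\int_0^r|\partial_tU|^2dt$, and the latter gives
\[
\int_{\widehat K}\frac{U^2}{r^2}\leq2\int_T\frac{\Sigma^2}{r}\,d\lambda+2\|\partial_tU\|_{0,\widehat K}^2.
\]
Thus in both cases $\xi_S$ has the same jump as $v$ on every interior face that contains $S$. By \eqref{nuS} and scaling,
\begin{equation}\label{xiS}
\sum_{K\supset S}\big(\|\nabla\xi_S\|_{0,K}^2+h_K^{-2}\|\xi_S\|_{0,K}^2\big)\lesssim\nu_S(v)^2+\sum_{S\subset F\in\mathcal{E}_h^o}\big(\nu_F(v)^2+h_F^{-1}\|[v]\|_{0,F}^2\big),
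\end{equation}
where $\nu_S$ is omitted if $S\subset\partial\Omega$.

\emph{Step 2: a partition of unity.} Let $\pi_S$ be the product of the hat functions of the $d-1$ vertices of $S$, and let $\chi_S=\pi_S/\sum_{S'}\pi_{S'}$, the sum running over all ridges. The denominator is positive inside the elements and in the relative interior of the faces. There the functions $\chi_S$ are continuous and add up to one. Moreover $\chi_S$ vanishes on all elements and faces that do not contain $S$.

At a point of $K$, order the barycentric coordinates as $\lambda_{(1)}\geq\dots\geq\lambda_{(d+1)}$. The denominator is at least $\lambda_{(1)}\cdots\lambda_{(d-1)}$, while $|\nabla\pi_{S'}|\lesssim h_K^{-1}\lambda_{(1)}\cdots\lambda_{(d-2)}$. Therefore
\[
h_K|\nabla\chi_S|\lesssim\frac1{\lambda_{(d-1)}}\leq\sum_{i<j<l}\frac3{\lambda_i+\lambda_j+\lambda_l}.
\]
For $w\in H^1(K)$ we have
\[
\|w/(\lambda_i+\lambda_j+\lambda_l)\|_{0,K}\lesssim\|w\|_{0,K}+h_K\|\nabla w\|_{0,K}.
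\]
This is trivial for $d=2$. For $d\geq3$, pass to a reference simplex on which $\lambda_i,\lambda_j,\lambda_l$ are three of the Cartesian coordinates, extend $w$ to $H^1(\mathbb{R}^d)$, and use Hardy's inequality $\int_{\mathbb{R}^3}w^2|x|^{-2}\leq4\int_{\mathbb{R}^3}|\nabla w|^2$ in these three variables. Hence \eqref{xiS} also holds for $\chi_S\xi_S$.

\emph{Step 3.} The function $\xi=\sum_S\chi_S\xi_S$ satisfies the asserted bound, by finite overlap. Its jump across $F\in\mathcal{E}_h^o$ is $\sum_{S\subset F}\chi_S[v]=[v]$. So $v-\xi\in H^1(\Omega)$.
\end{proof}

It remains to compare the jump functionals with the liftings. Let $P_n$ be the Legendre polynomial and $L_n(s)=P_n(2s-1)$. The logarithmic bound for the $H^{1/2}$ norm of $P_n$ is known, see for instance \cite[Appendix B]{sauter}. For the sharpness we also need the off-diagonal entries.

\begin{lemma}\label{lem:leg}
If $0\leq n\leq n'$ and $n'-n$ is even, then
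\begin{equation}\label{gram}
\mathcal{A}(L_n,L_{n'})=8\sum_{\substack{0\leq m<n\\ n-m\text{ odd}}}\frac{2m+1}{(n'-m)(n'+m+1)}.
\end{equation}
Moreover, $N_1(L_n)^2+N_2(L_n)^2\lesssim\log(n+1)$ for all $n\geq0$.
\end{lemma}
\begin{proof}
The form $\mathcal{A}$ is invariant under affine changes of the interval. By symmetry,
\[
\mathcal{A}(L_n,L_{n'})=2\int_{-1}^1P_{n'}(x)\ \mathrm{p.v.}\!\int_{-1}^1\frac{P_n(x)-P_n(x')}{(x-x')^2}\,dx'\,dx.
\]
By Taylor's formula, the inner integrand is $P_n'(x)/(x-x')$ plus a polynomial of degree less than $n$. That polynomial contributes nothing, by orthogonality. Hence
\[
\mathcal{A}(L_n,L_{n'})=2\int_{-1}^1P_{n'}P_n'\Lambda,\qquad\Lambda(x)=\log\frac{1+x}{1-x}.
\]
We insert $P_n'=\sum_m(2m+1)P_m$, with $m$ as in \eqref{gram}. By Legendre's equation, $W=(1-x^2)(P_{n'}'P_m-P_{n'}P_m')$ satisfies $W'=-(n'-m)(n'+m+1)P_{n'}P_m$. Since $n'-m$ is positive and odd,
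\[
(n'-m)(n'+m+1)\int_{-1}^1P_{n'}P_m\Lambda=\int_{-1}^1W\Lambda'=2\int_{-1}^1(P_{n'}'P_m-P_{n'}P_m')=4.
\]
This proves \eqref{gram}, and with it $N_1(L_n)^2\leq8\sum_{l=1}^nl^{-1}$. The bound for $N_2$ follows from $|L_n(s)-L_n(0)|\leq\min\{2,n(n+1)s\}$.
\end{proof}

\begin{lemma}\label{lem:log}
Let $F$ be a face of $K$, let $[a,b]$ be an edge of $F$, and let $k=k_K$. For $\mu\in\PP^k(F)$ and $N\in\{N_1,N_2\}$,
\[
h_F^{d-2}\int_BN(\mu^{ab}(\beta,\cdot))^2\,d\beta\lesssim\log^2(k+1)\,\|\ell_{K,F}\mu\|_{0,K}^2.
\]
\end{lemma}
\begin{proof}
The function $\rho^nL_n(s)$ is a homogeneous polynomial of degree $n$ in the barycentric coordinates of $a$ and $b$. By counting dimensions, the functions $q(\beta)\rho^nL_n(s)$ with $q\in\PP^{j-n}(B)$ and $n\leq j$ span $\PP^j(F)$. They are orthogonal in $L^2(F)$ for different $n$. So a component $\mu_j\in\PP^j_\perp(F)$ has the form
\begin{equation}\label{qn}
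\mu_j^{ab}=\sum_{n=0}^jq_n(\beta)\rho^nL_n(s),\qquad q_n\in\PP^{j-n}(B),\qquad\int_B\rho^{2n+1}q_nq=0\quad\forall q\in\PP^{j-n-1}(B).
\end{equation}
We claim that
\begin{equation}\label{twoid}
\int_B\rho^{n+n'}q_nq_{n'}=0\quad(n<n'),\qquad\int_B\rho^{2n}q_n^2=\frac{2j+d-1}{2n+1}\int_B\rho^{2n+1}q_n^2.
\end{equation}
For $d=2$ this is clear, because $q_n=0$ for $n<j$. Let $d\geq3$. The first identity is \eqref{qn} with $q=\rho^{n'-n-1}q_{n'}$. For the second, note that the field $\beta\rho^{2n+1}q_n^2$ has no flux through $\partial B$. Also $\beta\cdot\nabla\rho=\rho-1$, and $\beta\cdot\nabla q_n-(j-n)q_n\in\PP^{j-n-1}(B)$. The divergence theorem and \eqref{qn} give
\[
0=\big((d-2)+(2n+1)+2(j-n)\big)\int_B\rho^{2n+1}q_n^2-(2n+1)\int_B\rho^{2n}q_n^2,
\]
which proves the claim.

Since $N^2$ is a quadratic form, the first identity in \eqref{twoid} removes all mixed terms. With the second identity and Lemma \ref{lem:leg}, we get for $j\leq k$
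\begin{align*}
\int_BN(\mu_j^{ab})^2\,d\beta&=(2j+d-1)\sum_{n=0}^j\frac{N(L_n)^2}{2n+1}\int_B\rho^{2n+1}q_n^2\\
&\lesssim\log(k+1)\,(k+j+d)\,h_F^{1-d}\|\mu_j\|_{0,F}^2.
\end{align*}
The triangle inequality, the Cauchy--Schwarz inequality and \eqref{spec} now yield
\begin{align*}
h_F^{d-2}\int_BN(\mu^{ab})^2\,d\beta&\lesssim\frac{\log(k+1)}{h_F}\Big(\sum_{j=0}^k(k+j+d)^{1/2}\|\mu_j\|_{0,F}\Big)^2\\
&\lesssim\log(k+1)\Big(\sum_{j=0}^k\frac1{k-j+1}\Big)\|\ell_{K,F}\mu\|_{0,K}^2.\qedhere
\end{align*}
\end{proof}

\subsection{Reliability of the error estimators}
The error to be estimated is that of \cite{lc},
\[
E=\|u-u_h\|_{0,\partial\Omega}+\|\bp-\bp_h\|_{0,\Omega}+\|y-y_h\|_{1,h}+\|\bq-\bq_h\|_{0,\Omega}+\|z-z_h\|_{1,h}.
\]
Our estimators are
\begin{gather*}
\eta_{s,K}=\|\bp_h+\nabla y_h\|_{0,K},\qquad\eta_{as,K}=\|\bq_h+\nabla z_h\|_{0,K},\\
\eta^2=\sum_{K\in\Th}(\eta_{s,K}^2+\eta_{as,K}^2),\qquad\nu^2=\nu(y_h)^2+\nu(z_h)^2.
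\end{gather*}
The estimator of Leng and Chen is given by $\eta_{\LC}^2=\sum_K\eta_{\LC,K}^2$, where
\begin{align*}
\eta_{\LC,K}^2={}&\eta_{s,K}^2+h_K^2\|f-\nabla\cdot\bp_h-y_h\|_{0,K}^2+h_K^{-1}\|y_h-\widehat y_h\|_{0,\partial K}^2\\
&+\eta_{as,K}^2+h_K^2\|y_h-y_d-\nabla\cdot\bq_h-z_h\|_{0,K}^2+h_K^{-1}\|z_h-\widehat z_h\|_{0,\partial K}^2.
\end{align*}
The oscillations are
\begin{gather*}
\osc_\Omega(\phi)^2=\sum_{K\in\Th}\frac{h_K^2}{k_K^2}\|\phi-\Pi^o\phi\|_{0,K}^2,\qquad
\osc_\partial(\psi)^2=\sum_{F\in\mathcal{E}_h^\partial}\frac{h_F}{k_F}\|\psi-\Pi^\partial\psi\|_{0,F}^2,\\
\osc=\osc_\Omega(f)+\osc_\Omega(y_d)+\osc_\partial(u_h+g).
\end{gather*}

We first treat one linear equation. In the next two lemmas, $(\bs_h,v_h,\widehat v_h)$ is the HDG solution and $v$ the weak solution with the same data $(\phi,\psi)$, and
\[
\eta_v=\|\bs_h+\nabla v_h\|_{0,\Omega},\qquad\zeta_v^2=\sum_{K\in\Th}\frac{k_K}{h_K}\|\mu_K\|_{0,\partial K}^2.
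\]

\begin{lemma}\label{lem:dom}
For arbitrary degrees, $\zeta_v\lesssim\eta_v+\nu(v_h)$. For a uniform degree $k$,
\[
\zeta_v\lesssim\eta_v,\qquad\nu(v_h)\lesssim\log(k+1)\,\eta_v.
\]
\end{lemma}
\begin{proof}
By \eqref{local} and \eqref{split},
\begin{equation}\label{domK}
\frac{k_K}{h_K}\|\Pi_{k_K}^\partial\mu_K\|_{0,\partial K}^2\leq\sum_{F\subset\partial K}\|\ell_{K,F}\mu_K\|_{0,K}^2\lesssim\|\bs_h+\nabla v_h\|_{0,K}^2.
\end{equation}
This controls all of $\mu_K$ on the faces with $k_F=k_K$. In particular, $\zeta_v\lesssim\eta_v$ for a uniform degree.

If $k_F>k_K$, then $F=K\cap K'$ with $k_{K'}=k_F$, and $\mu_K=\mu_{K'}+J$, where $J=v_h|_K-v_h|_{K'}$. Let $U$ be the extension of $J$ to $K$ from Lemma \ref{lem:ext}. By \eqref{domK} for $K'$ and by \eqref{approx},
\begin{align*}
\|\mu_K-\Pi_{k_K}^\partial\mu_K\|_{0,F}&\leq\|\mu_{K'}\|_{0,F}+\|U-\Pi_{k_K}^oU\|_{0,F}\\
&\lesssim(h_K/k_K)^{1/2}\big(\|\bs_h+\nabla v_h\|_{0,K'}+\nu_F(v_h)\big).
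\end{align*}
This proves the first assertion.

For a uniform degree, every jump is a difference $\mu_K-\mu_{K'}$ of polynomials in $\PP^k(F)$. We use the triangle inequality in the definitions of $\nu_F$ and $\nu_S$ and apply Lemma \ref{lem:log} to each term. The bound for $\nu(v_h)$ then follows from \eqref{domK}.
\end{proof}

\begin{lemma}\label{lem:lin}
For arbitrary degrees,
\begin{multline*}
\|\bs_h+\nabla v\|_{0,\Omega}+\|v-v_h\|_{1,h}+\|v-\widehat v_h\|_{0,\partial\Omega}\\
\lesssim\eta_v+\nu(v_h)+(1+\gamma)\zeta_v+\osc_\Omega(\phi)+\osc_\partial(\psi).
\end{multline*}
\end{lemma}
\begin{proof}
For $w\in H^1(\Omega)$ let
\[
R(w)=(\phi,w)_\Omega+\langle\psi,w\rangle_{\partial\Omega}+(\bs_h,\nabla w)_\Omega-(v_h,w)_\Omega.
\]
On either side of a face $F$, the flux $\widehat\bs_h\cdot\bn$ belongs to $\PP^{k_F}(F)$. So \eqref{hdg3} gives $\langle\widehat\bs_h\cdot\bn,w\rangle_{\partial\Th}=-\langle\Pi^\partial\psi,w\rangle_{\partial\Omega}$. We integrate by parts and use the second identity in \eqref{local}. With $\widetilde w=w-\Pi^ow$, the result is
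\begin{equation}\label{resid}
R(w)=(\phi-\Pi^o\phi,\widetilde w)_\Omega+\langle\psi-\Pi^\partial\psi,\widetilde w\rangle_{\partial\Omega}-\sum_{K\in\Th}\langle\tau\mu_K,\widetilde w\rangle_{\partial K}.
\end{equation}
By \eqref{approx} and $\tau_K\leq\gamma k_K/h_K$,
\[
|R(w)|\lesssim\big(\osc_\Omega(\phi)+\osc_\partial(\psi)+\gamma\zeta_v\big)\|\nabla w\|_{0,\Omega}.
\]

Let $\xi$ be given by Lemma \ref{lem:glue} for $v_h$. The jumps of $v_h$ are differences of the $\mu_K$. Together with the scaled trace inequality, this gives
\[
\|\xi\|_{1,h}+\|\xi\|_{0,\partial\Omega}+\|v_h-\widehat v_h\|_{0,\partial\Omega}\lesssim\nu(v_h)+\zeta_v.
\]
The function $e=v-v_h+\xi$ belongs to $H^1(\Omega)$, and \eqref{weak} shows that
\[
\|e\|_{1,\Omega}^2=R(e)-(\bs_h+\nabla v_h-\nabla\xi,\nabla e)_{\Th}+(\xi,e)_\Omega.
\]
Hence $\|e\|_{1,\Omega}$ satisfies the asserted bound. The lemma follows from the triangle inequality and the trace theorem for $e$.
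\end{proof}

We pass to the control problem by the usual perturbation argument, cf.\ \cite{ly2,krs,lc}.

\begin{theorem}\label{thm:rel}
Let $k_K\geq1$ and $\tau\geq0$.
\begin{enumerate}
\item[(i)] For a uniform degree $k$,
\[
E\lesssim(1+\alpha^{-1})\big\{(\log(k+1)+\gamma)\,\eta+\osc\big\}.
\]
\item[(ii)] For a uniform degree $k$ and $\tau=h_K^{-1}$ on each $\partial K$,
\[
E\lesssim(1+\alpha^{-1})\big\{\log(k+1)\,\eta_{\LC}+\osc_\partial(u_h+g)\big\}.
\]
\item[(iii)] For arbitrary degrees,
\[
E\lesssim(1+\alpha^{-1})\big\{(1+\gamma)(\eta+\nu)+\osc\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\widetilde y$ and $\widetilde z$ be the weak solutions with data $(f,u_h+g)$ and $(y_h-y_d,0)$. Let $D$ be the sum of the left-hand sides in Lemma \ref{lem:lin} for these two problems. Since $\osc_\Omega(y_h-y_d)=\osc_\Omega(y_d)$, Lemmas \ref{lem:dom} and \ref{lem:lin} bound $D$ by the braces in (i) and in (iii). It therefore suffices to prove $E\lesssim(1+\alpha^{-1})D$.

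Put $\delta=u-u_h$. The functions $y-\widetilde y$ and $z-\widetilde z$ are the weak solutions with data $(0,\delta)$ and $(y-y_h,0)$. Hence
\begin{equation}\label{stab}
\|y-\widetilde y\|_{1,\Omega}\lesssim\|\delta\|_{0,\partial\Omega},\qquad\|z-\widetilde z\|_{1,\Omega}\leq\|y-y_h\|_{0,\Omega}.
\end{equation}
Testing each of the two problems with the solution of the other, we get
\[
\langle\delta,z-\widetilde z\rangle_{\partial\Omega}=\|y-\widetilde y\|_{0,\Omega}^2+(\widetilde y-y_h,y-\widetilde y)_\Omega\geq-\tfrac14\|\widetilde y-y_h\|_{0,\Omega}^2.
\]
Adding \eqref{vi} with $v=u_h$ and \eqref{vih} with $v=u$ gives
\[
\alpha\|\delta\|_{0,\partial\Omega}^2\leq\langle\widehat z_h-\widetilde z,\delta\rangle_{\partial\Omega}-\langle z-\widetilde z,\delta\rangle_{\partial\Omega}\leq D\|\delta\|_{0,\partial\Omega}+\tfrac14D^2.
\]
Thus $\|\delta\|_{0,\partial\Omega}\leq(\alpha^{-1}+\frac12\alpha^{-1/2})D$. By \eqref{stab} and the triangle inequality, $E\lesssim(1+\alpha^{-1})D$. This proves (i) and (iii).

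In case (ii) we have $\gamma=1/k$. Moreover $\|f-\Pi^of\|_{0,K}\leq\|f-\nabla\cdot\bp_h-y_h\|_{0,K}$, and the adjoint residual bounds $\|y_d-\Pi^oy_d\|_{0,K}$ in the same way. So (ii) follows from (i).
\end{proof}

\begin{remark}
Part (iii) needs no relation between the degrees of neighbouring elements. The term $\osc_\partial(u_h+g)$ is computable. It is at most $C\|u-u_h\|_{0,\partial\Omega}+\osc_\partial(u+g)$, where the last term is the oscillation of the Neumann datum of the optimal state.
\end{remark}

\section{Efficiency of the error estimators}
\label{sec5}
The lower bounds for $\eta$ and $\nu$ need no bubble functions. For this reason they involve neither the degree nor the oscillations.

\begin{theorem}\label{thm:eff}
Let $k_K\geq1$ and $\tau\geq0$.
\begin{enumerate}
\item[(i)] For every element $K$, interior face $F$ and interior ridge $S$,
\begin{gather}
\eta_{s,K}\leq\|\bp-\bp_h\|_{0,K}+\|\nabla(y-y_h)\|_{0,K},\label{eff1}\\
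\nu_F(y_h)^2\lesssim\sum_{K\supset F}\|\nabla(y-y_h)\|_{0,K}^2,\qquad\nu_S(y_h)^2\lesssim\sum_{K\supset S}\|\nabla(y-y_h)\|_{0,K}^2.\label{eff2}
\end{gather}
The same holds for the adjoint variables. In particular, $\eta\leq E$ and $\nu\lesssim E$.
\item[(ii)] For a uniform degree and every element $K$,
\begin{equation}\label{eff3}
\eta_{\LC,K}\lesssim(1+h_K\tau_K)(\eta_{s,K}+\eta_{as,K})+h_K\|f-\Pi^of\|_{0,K}+h_K\|y_d-\Pi^oy_d\|_{0,K}.
\end{equation}
For $\tau=h_K^{-1}$, the indicator $\eta_{\LC,K}$ is thus bounded by the error and the data oscillation on $K$, uniformly in $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
As in \cite{lc}, inequality \eqref{eff1} follows from $\bp+\nabla y=0$. For \eqref{eff2}, let $e=y_h-y$, which has the same jumps as $y_h$.

Let $F$ be a face of $K$ with an edge $[a,b]$, and let $\lambda_*$ be the barycentric coordinate that vanishes on $F$. Use $(\beta,\lambda_b,\lambda_*)$ as Cartesian coordinates on the reference simplex. For fixed $\beta$, the slice is the triangle $\{\lambda_b,\lambda_*>0,\ \lambda_b+\lambda_*<\rho\}$, and $s$ runs along its side $\lambda_*=0$. For almost every $\beta$, the two-dimensional trace theorem gives
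\[
N_1\big((e|_K)^{ab}(\beta,\cdot)\big)^2\leq C\int_{\text{slice}}\big(|\partial_{\lambda_b}e|^2+|\partial_{\lambda_*}e|^2\big).
\]
The constant is absolute, since both sides are invariant under dilations and under adding constants to $e$. Integration over $B$ and scaling give $\big|\,e|_K\big|_F\lesssim\|\nabla e\|_{0,K}$. Applying this on both sides of $F$ proves the first bound in \eqref{eff2}.

Around an interior ridge, let $e_i$ be $e|_{K_i}$ in the coordinates $(\lambda,t)$. Regrouping the jumps by elements, we have
\[
\Sigma(\lambda)=\sum_{i=1}^m\big(e_i(\lambda,0)-e_i(\lambda,r)\big),\qquad\text{so}\qquad\frac{\Sigma(\lambda)^2}{r}\leq m\sum_{i=1}^m\int_0^r|\partial_te_i|^2dt.
\]
The second bound in \eqref{eff2} follows from \eqref{nuS} and scaling.

For a uniform degree, \eqref{domK} and the second identity in \eqref{local} give
\[
h_K^{-1/2}\|y_h-\widehat y_h\|_{0,\partial K}\lesssim k^{-1/2}\eta_{s,K},\qquad\|\Pi^of-\nabla\cdot\bp_h-y_h\|_{0,K}\lesssim\tau_K\eta_{s,K}.
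\]
These bounds and their adjoint counterparts prove \eqref{eff3}.
\end{proof}

\section{Examples and sharpness}
\label{sec6}
We give two examples whose discrete solutions are known in closed form. The first concerns the boundary oscillation, and the second the factor $\log(k+1)+\gamma$.

\begin{example}\label{ex1}
Let $u_a<0<u_b$ and $f=y_d=0$. Let $g\neq0$ satisfy $\Pi^\partial g=0$ on $\partial\Omega$. The discrete solution is zero, so $\eta=\nu=\eta_{\LC}=0$. However $E>0$, since $y=0$ and $u=0$ would force $g=0$. Hence $\osc_\partial$ cannot be dropped from Theorem \ref{thm:rel}. In particular, the bound of $E$ by $\eta_{\LC}$ alone, stated in \cite[Theorem 4.1]{lc} for general $g\in L^2(\partial\Omega)$, has to be supplemented by such a term.
\end{example}

\begin{example}\label{ex2}
Let $K$ be a regular simplex with unit edges, and let $K'$ be its mirror image in a face $F$. Let $\Omega$ be the interior of $K\cup K'$ and $\Th=\{K,K'\}$. We take a uniform degree $k\geq1$ and $\tau=\gamma k$ with $\gamma\geq0$. The constants $\alpha>0$ and $u_a<u_b$ are arbitrary.

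Given $J\in\PP^k(F)$, choose $y_h|_K\in\PP^k(K)$ with trace $J$ on $F$, and extend it to $K'$ by odd reflection. Put $\widehat y_h=0$ on $F$ and $\widehat y_h=y_h$ on $\partial\Omega$. Define $\bp_h$ and $f\in W_h$ by the two identities \eqref{local}. By the odd symmetry, the two outward fluxes $\widehat\bp_h\cdot\bn$ on $F$ cancel. Let $u_h$ be the point of $[u_a,u_b]$ closest to $0$, and set
\[
g=-\bp_h\cdot\bn-u_h,\qquad y_d=y_h.
\]
With $(\bq_h,z_h,\widehat z_h)=0$, this solves the discrete optimality system. The data are piecewise polynomials of degree at most $k$, and the jump of $y_h$ is $\pm2J$. By \eqref{local} and \eqref{eff2},
\begin{equation}\label{exval}
\osc=0,\qquad\eta=\sqrt2\,\|\ell_{K,F}J\|_{0,K},\qquad|J|_F\lesssim E.
\end{equation}
\end{example}

\begin{theorem}\label{thm:sharp}
There is $c>0$, depending only on $d$, with the following property. For all $k\geq1$ and $\gamma\geq0$, one can choose $J$ in Example \ref{ex2} such that $\osc=0$, $\eta>0$ and
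\[
E\geq c\,(\log(k+1)+\gamma)\,\eta.
\]
For $\tau=h_K^{-1}$, the same choice gives $E\geq c\log(k+1)\,\eta_{\LC}$.
\end{theorem}
\begin{proof}
We construct one $J\neq0$ with $\log(k+1)\,\eta\lesssim E$ and one with $\gamma\eta\lesssim E$. The first assertion follows by taking the better of the two, and the second then follows from \eqref{eff3}. Fix an edge $[a,b]$ of $F$ and let
\[
Q_n=(\lambda_a+\lambda_b)^nL_n\Big(\frac{\lambda_b}{\lambda_a+\lambda_b}\Big)\in\PP^n(K).
\]
On $F$ we have $Q_n^{ab}=\rho^nL_n(s)$, which belongs to $\PP^n_\perp(F)$ by the proof of Lemma \ref{lem:log}. For $n\geq1$,
\[
\int_B\rho^n\,d\beta=\frac{n!}{(n+d-2)!}\approx n^{2-d},\qquad\|Q_n\|_{0,F}^2\approx n^{1-d}.
\]

\emph{The logarithm.} Since $\eta\leq E$, we may assume that $k$ exceeds a large absolute constant. Let $M=\lfloor\sqrt k\rfloor$ and
\[
J=\sum_{i=0}^{M-1}\frac{Q_{k-2i}|_F}{i+1}.
\]
All degrees in this sum lie in $[3k/4,k]$. By \eqref{spec} and \eqref{exval},
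\[
\eta^2\lesssim k^{2-d}\sum_{i=0}^{M-1}\frac{2i+1}{(i+1)^2}\lesssim k^{2-d}\log k.
\]
Let $n\leq n'$ be two of these degrees, and keep in \eqref{gram} only the terms with $m\geq k/2$. For them $(2m+1)/(n'+m+1)\geq1/2$, and $n'-m$ takes every odd value in $[2\sqrt k,k/4]$. Hence $\log k\lesssim\mathcal{A}(L_n,L_{n'})$. Keeping only the edge $[a,b]$ in $|J|_F$, we find
\[
|J|_F^2\geq\sum_{i,i'=0}^{M-1}\frac{\mathcal{A}(L_{k-2i},L_{k-2i'})}{(i+1)(i'+1)}\int_B\rho^{2k-2i-2i'}d\beta\gtrsim k^{2-d}\log^3k.
\]
By \eqref{exval}, $\log(k+1)\,\eta\lesssim E$.

\emph{The factor $\gamma$.} Let $J=Q_k|_F$. Since $Q_k$ is homogeneous in $(\lambda_a,\lambda_b)$, we have $\Psi_kJ=Q_k$. So by \eqref{ellformula}, $\ell_{K,F}J$ is a positive multiple of $Q_k$. Let $\lambda_*$ be the barycentric coordinate that vanishes on $F$. Define $w=\lambda_*\lambda_a\lambda_bQ_k$ in $K$ and $w=0$ in $K'$. Then $w\in H^1(\Omega)$ and $w=0$ on $F$. Identity \eqref{resid} for the discrete state, together with the state equation, gives
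\begin{equation}\label{test}
\gamma k\,(\ell_{K,F}J,w)_K=R(w)=(\bp_h-\bp,\nabla w)_\Omega+(y-y_h,w)_\Omega-\langle u-u_h,w\rangle_{\partial\Omega}\lesssim E\,\|w\|_{1,\Omega}.
\end{equation}

To evaluate the integrals, put $\varrho=\lambda_a+\lambda_b$ and $s=\lambda_b/\varrho$ in $K$. The volume element is a constant times $\varrho\,ds\,d\beta\,d\lambda_*$, and
\[
\int\lambda_*^m\varrho^n\,d\beta\,d\lambda_*=\frac{m!\,n!}{(m+n+d-1)!}\approx n^{1-d-m}\qquad(m=0,1,2,\ n\geq1).
\]
We have $w=\lambda_*\varrho^{k+2}G(s)$ with $G=s(1-s)L_k$, and so
\[
|w|+|\nabla w|\lesssim\varrho^{k+2}|G|+\lambda_*\varrho^{k+1}(k|G|+|G'|).
\]
The Legendre polynomials satisfy
\[
\int_0^1L_k^2=\frac1{2k+1},\qquad\int_0^1s(1-s)(L_k')^2=\frac{k(k+1)}{2k+1},\qquad\int_0^1s(1-s)L_k^2\geq\frac1{12(2k+1)},
\]
the last bound being a consequence of the three-term recurrence. These formulas give
\[
\|Q_k\|_{0,K}^2\approx k^{-d},\qquad\|w\|_{1,\Omega}^2\lesssim k^{-d},\qquad(Q_k,w)_K\gtrsim k^{-d-1}.
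\]
Therefore $k\,(\ell_{K,F}J,w)_K\gtrsim\|\ell_{K,F}J\|_{0,K}\|w\|_{1,\Omega}$. By \eqref{test} and \eqref{exval}, $\gamma\eta\lesssim E$.
\end{proof}

\section{Conclusions}
\label{sec7}
For the HDG discretization of the Neumann boundary control problem with a uniform degree $k\geq1$, the mismatch between flux and gradient is by itself an estimator of the total error. It is elementwise efficient with constant one. For a fixed regularization parameter and up to oscillations, its reliability constant on shape regular simplicial meshes has the exact order $\log(k+1)+\gamma$. For $\tau=h_K^{-1}$, the other two indicators of Leng and Chen do not remove the logarithm. The face and ridge indicators do remove it when $\gamma$ is bounded, and they allow arbitrary local degrees.

Our analysis does not give a degree-independent bound for stabilizations of size $k^2/h$. It also leaves open the optimal dependence of the upper bounds on the regularization parameter.

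\end{document}
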